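# Last Minute or First Minute: Vote Timing in Large Elections With Public Tallies

Claude

*Autonomous unpublished manuscript*

## Abstract

Yaish, Abramova and Böhme asked when voters cast costly ballots if the tally is public and part of the electorate follows the leader. They analyzed three voters and two turns. We solve a version of their game with $N\to\infty$ strategic voters, in two camps of unequal size, and a long voting window. In our version, chances to vote arrive one at a time in short turns, costs are redrawn at each chance from a common distribution with bounded density and minimum $c$, and voters know how many ballots came from bandwagon voters. The equilibrium is unique.

Its timing depends on the expected *number* $H$ of bandwagon voters, even when their share is negligible. Suppose that $H=o(N)$, the cost distribution is smooth, and the window is at most polynomially long. If $H\to0$, ballots are cast in the last $O(1)$ turns. If $H\to\infty$, strategic ballots are cast in a vanishing initial fraction of the window. If $H$ tends to a positive constant, they can appear in every part of it.

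We also determine who wins. Without bandwagon voters, the limiting equilibrium is a divisible sandpile, which gives the winning probability in closed form. The minority wins with limiting probability $\Theta(c\log(1/c))$ as $c\to0$, whereas the classical simultaneous election is a toss-up. With a steady stream of bandwagon voters, the majority wins with probability tending to one as costs vanish if and only if that stream is no faster than the majority's advantage in arrivals.

## 1 Introduction

In online polls and blockchain referenda, the running count is usually visible to those who have not yet voted. An early ballot may then attract followers, while a postponed ballot may turn out to be unnecessary, which saves its cost. Yaish, Abramova and Böhme [YAB24] formalized this trade-off with *informed* voters, who have a preference and pay to vote, and *uninformed* voters, who support the current leader. With two informed voters, one uninformed voter and two turns, they found early, late and mixed equilibria.

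Real electorates are larger, and theory gives little reason to trust large costly elections. If ballots are simultaneous and both camps face the same costs, the minority compensates for its size by turning out at a higher rate, and each side wins with probability tending to one half [GG07, TY10]. This leads to our question:

> *In a large electorate that watches the tally and is free to wait, when are the ballots cast, and does the majority win?*

### 1.1 Our Contributions

**Our model.** We keep the two kinds of voters, the irrevocable ballots and the option to wait from [YAB24]. There are $N$ informed voters, a share $p>1/2$ of whom favor the proposal, and $T$ turns. We make three further changes:

- Turns are short, and at most one random voter can act in each.
- The cost of voting is redrawn at every chance, from an atomless distribution with minimum $c$.
- Voters know how many ballots came from uninformed voters.

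The game then has a unique equilibrium, with no symmetry or Markov restriction on strategies. The window may be much longer than $N$, so each voter may pass up many chances before she votes.

**Large electorate analysis.** For every fixed arrival rate of uninformed voters, the equilibrium converges to the solution of one recursion on the integers, uniformly in $T$ (Theorem 3.5). Uniformity is the main difficulty, since small errors could accumulate over a long window. We control them by comparing the equilibrium with functions so flat that no ballot is worth its cost.

**Timing game analysis.** Theorem 4.1 separates three patterns according to the expected number $H$ of uninformed voters. Voting takes place at the last minute if $H\to0$, can take place throughout the window if $H$ tends to a positive constant, and takes place at the first minute if $H\to\infty$. The first two statements assume a smooth cost distribution and polynomially bounded $T$. The third assumes $H=o(N)$ or a fixed arrival rate. Thus, $\log N$ followers are enough to move the participation of $N$ strategic voters from the end of the window to its beginning.

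**Who wins.** Without uninformed voters, the limiting winning probability solves one explicit equation in $p$ and $c$ (Theorem 4.2). For $p=0.6$ and $c=0.001$, it exceeds $0.98$. However, a head start of $1/c$ ballots defeats any majority. For a fixed positive arrival rate of uninformed voters, Theorem 4.3 gives the exact threshold above which the majority can lose even as costs vanish.

### 1.2 Related Work

| Publication | Timing | Cost | Voters | Turns | Disclosed |
|---|---|---|---|---|---|
| **This work** | endogenous | yes | $N\to\infty$ | many | tally |
| [YAB24] | endogenous | yes | 3 | 2 | tally |
| [DP14] | chosen in advance | no | $N$ | 2 | tally |
| [BMP07] | exogenous | yes | 3 | one per voter | votes |
| [GMT17] | exogenous | yes | large | 2 | tally |
| [MT23] | exogenous | yes | large | 2 | turnout |

**Exogenous timing.** Mamageishvili and Tejada [MT23] show that disclosing interim turnout admits an equilibrium in which both alternatives receive equally many votes in expectation. Gersbach, Mamageishvili and Tejada [GMT17] elect the majority through a compulsory or subsidized first round. In their model, a lead of order $c^{-2}$ is needed to rule out later voting. Bognar, Börgers and Meyer-ter-Vehn [BBM15] design optimal sequential procedures for costly voting. Bhatt, Gehrlein and Valkanova [BGV26] design stopping rules and take the arrival of ballots as given. We study plain majority rule, with no subsidy and no assigned order.

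**Endogenous timing.** The closest work is [YAB24]. Dekel and Piccione [DP14] study costless ballots whose timing is fixed before preferences are known. Random chances to act before a deadline are familiar from revision games [KK20]. Backward recursions for pivotality appear in crowdfunding [AMM16, EF22], where all contributors push in the same direction.

**Herding.** Hisakado and Mori [HM11] find a phase transition when majority followers are mixed with non-strategic voters who always vote. The threshold in Theorem 4.3 coincides with theirs. Our contribution there is that it survives costly participation and strategic waiting.

**Tools.** The divisible sandpile is due to Levine and Peres [LP09], and the use of conserved harmonic moments is standard in that literature. Our bounds on individual influence are in the spirit of Al-Najjar and Smorodinsky [AS00]. The link between order preservation and nonexpansiveness is classical [CT80].

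## 2 Preliminaries

**Voting mechanism.** Ballots for ($F$) or against ($A$) a proposal are cast over $T$ turns and cannot be withdrawn. The *lead* $d$ is the number of $F$ ballots minus the number of $A$ ballots. Its final sign decides the outcome, and a fair coin breaks a tie.

**Informed voters.** There are $pN$ supporters of $F$ and $qN$ supporters of $A$, where $p+q=1$ and $p>q>0$. Put $\delta=p-q$ and $\rho=p/q$. A voter receives $1$ if her side wins and $0$ otherwise, less her cost if she votes.

**Turns.** Independently in each turn, one of three things happens.

- With probability $\lambda>0$, a uniformly random informed voter is *called*. If she has not yet voted, she draws a fresh private cost, and then either votes for her side or waits.
- With probability $\beta\ge0$, an uninformed voter votes for the leader, or tosses a fair coin at a tie.
- Otherwise, nothing happens.

The expected number of uninformed voters is $H=\beta T$.

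**Costs.** Cost draws are independent. Their distribution function $G$ is Lipschitz and has support $[c,\bar c]$, where $0<c<1/2$ and $\bar c<\infty$. Let
$$\varphi(y)=yG(y).$$
This function is nondecreasing and vanishes exactly for $y\le c$. Let $\Lambda\ge1$ be its Lipschitz constant. We assume throughout that turns are *short*:
$$\lambda\Lambda+\beta\le\tfrac12. \tag{1}$$
For example, $\Lambda=3$ if costs are uniform on $[c,2c]$. By (1), each turn passes without a ballot with probability at least $1/2$.

**Information.** Voters observe the public history, including the *state* $x=(d,i,j)$. Here $i$ and $j$ count the informed ballots for $F$ and $A$. When $\beta=0$, an anonymous tally already reveals the state. Play starts at $x_0=(0,0,0)$, and a *head start* of $d$ means starting at $(d,0,0)$. We write $x+F$ and $x+A$ for the states after an informed ballot, and $x^\sharp$ and $d^\sharp$ for the random state and lead after an uninformed ballot.

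### 2.1 Solution Concept

We use weak perfect Bayesian equilibrium, and allow strategies to depend on everything a voter has seen.

**Proposition 2.1.** *Equilibrium strategies exist and are unique, up to choices at probability-zero cost ties. With $s$ turns left in state $x$, let $V_s(x)$ be the probability that $F$ wins. Let $K^F_s(x)$ and $K^A_s(x)$ be the expected future cost paid by one supporter of the respective side who has not yet voted (zero if there is none). When $s$ turns follow the current one, a called voter votes if her cost is below her side's cutoff:*
$$\theta^F_s(x)=V_s(x+F)-V_s(x)+K^F_s(x),\qquad \theta^A_s(x)=V_s(x)-V_s(x+A)+K^A_s(x). \tag{2}$$

*Proof.* Suppose that the claim describes play in the last $s$ turns. Continuation payoffs then depend only on the state, the voter's side, and whether she has voted. In particular, beliefs about the past are irrelevant. A called $F$ supporter with cost $\gamma$ gets $V_s(x+F)-\gamma$ by voting and $V_s(x)-K_s^F(x)$ by waiting. This gives the first cutoff, and the second is symmetric. Ties have probability zero because $G$ is continuous. Backward induction gives existence and uniqueness. ∎

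### 2.2 Large Electorates

We fix $p$, $\lambda$ and $G$, and let $N\to\infty$ through values for which $pN$ is an integer. The window $T$ may depend on $N$. We work in one of two regimes:

- **Steady herd:** $\beta>0$ is fixed, and $T$ is arbitrary.
- **Sparse herd:** $\beta$ may depend on $N$, and $H=o(N)$. This includes $\beta=0$ with arbitrary $T$.

Implied constants may depend on the fixed parameters, but not on $N$ or $T$. Limits involving small costs are taken after $N\to\infty$.

## 3 Large Electorate Analysis

### 3.1 The Limit Recursion

Write $[y]=\min\{1,\max\{0,y\}\}$. A *profile* is a nondecreasing function $w:\mathbb Z\to[0,1]$ that equals $0$ far to the left and $1$ far to the right. If we ignore the terms $K$ in (2) and the depletion of the camps, one step of backward induction becomes
$$(\Phi w)(d)=w(d)+\lambda p\,\varphi\big(w(d+1)-w(d)\big)-\lambda q\,\varphi\big(w(d)-w(d-1)\big)+\beta\big(\mathbb E\,w(d^\sharp)-w(d)\big).$$
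Let $v_0(d)$ equal $0$, $1/2$ and $1$ for $d<0$, $d=0$ and $d>0$, respectively. Define
$$v_s=\Phi^sv_0,\qquad u_s(d)=v_s(d+1)-v_s(d),\qquad w_a^-(d)=[ad],\qquad w_a^+(d)=[1+ad].$$

**Proposition 3.1.**

1. *$\Phi$ maps profiles to profiles, preserves order, and is nonexpansive in the supremum norm. For $0<a\le c$, we have $\Phi w_a^-\ge w_a^-$, $\Phi w_a^+\le w_a^+$, and $w_a^-\le v_s\le w_a^+$.*
2. *If $\beta=0$, then $v_s$ converges uniformly to $v_\infty(d)=[\alpha+cd]$. Here $\alpha\in(0,1)$ is the unique solution of*
$$\int_0^1\rho^{\lfloor (y-\alpha)/c\rfloor}\,dy=\frac1{2p}. \tag{3}$$
3. *If $\beta>0$, then exactly one profile $v_\infty$ is fixed by $\Phi$. The profiles $v_s$ and $\Phi^sw_a^\pm$, for $0<a\le c$, converge uniformly to it.*

Intuitively, $u_s(d)$ is the value of the ballot that moves the lead between $d$ and $d+1$. These values sum to one, so they can be viewed as a unit of sand. At the deadline, all of it lies next to the tie. As we go backward in time, people vote wherever the pile is higher than $c$, and this spreads the sand to neighboring sites. Without a herd, the pile flattens to height $c$ and voting dies out. A herd keeps sweeping the sand back toward the tie.

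### 3.2 Convergence of the Equilibrium

We now show that the recursion describes the finite game. Put
$$M=\lfloor\sqrt N\rfloor,\qquad n=\lfloor\delta qN/10\rfloor,\qquad \xi(x)=d-i+j.$$
Informed ballots leave $\xi$ unchanged. A state is *light* if $i+j\le M$ and, in the sparse regime, also $|\xi|\le n$. The following lemmas hold in both regimes for all large $N$. Their proofs, and all remaining proofs, are in Appendix A.

**Lemma 3.2.** *Uniformly over light states and $s\le T$, both $K^F_s(x)$ and $K^A_s(x)$ are $O(N^{-1/2})$.*

Size alone does not imply this. If a camp needs all its remaining members, each of them is pivotal, however many there are. The proof shows that play from a light state is unlikely to come close to exhausting a camp.

Fix $\eta=C/\sqrt N$, with $C$ so large that $\eta\ge M/(qN)$ and that $\eta\ge K+1/M$ for every quantity $K$ in Lemma 3.2. For a profile $w$ with increments $u(d)=w(d+1)-w(d)$, put
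$$\operatorname{err}(w)=\sup_d\big\{\varphi(u(d)+\eta)-(1-\eta)\varphi(u(d)-\eta)\big\}.$$
We always have $\operatorname{err}(w)\le3\Lambda\eta$. Moreover, $\operatorname{err}(w)=0$ if all increments are at most $c-\eta$, which is what allows arbitrarily long windows. Define the penalty
$$\Pi_s(x)=\frac{i+j}{M}+Q_s(x),$$
where $Q_s=0$ in the steady regime and $Q_s(x)=\Pr\big(|\xi(x)|+\operatorname{Bin}(s,\beta)\ge n\big)$ in the sparse regime.

**Lemma 3.3.** *Let $0\le s_0\le s_1\le T$ and $\varepsilon\ge0$. Let $w_{s_0},\dots,w_{s_1}$ be profiles with $w_{s+1}\ge\Phi w_s$. If $V_{s_0}(x)\le w_{s_0}(d)+\varepsilon+\Pi_{s_0}(x)$ on light states, then on light states*
$$V_{s_1}(x)\le w_{s_1}(d)+\varepsilon+\Pi_{s_1}(x)+\sum_{s_0\le s<s_1}\operatorname{err}(w_s).$$
*The mirror statement holds for $w_{s+1}\le\Phi w_s$, with lower bounds on $V$ in which the added terms are subtracted.*

Applying the lemma to the constant sequences $w^\pm_{c/2}$ gives, on light states and for all $s\le T$,
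$$w^-_{c/2}(d)-\Pi_s(x)\le V_s(x)\le w^+_{c/2}(d)+\Pi_s(x). \tag{4}$$

**Lemma 3.4.** *From any time and state at which $F$ wins with probability $V$, the expected number of informed ballots subsequently cast from light states is at most $3V(1-V)/c^2\le1/c^2$.*

**Theorem 3.5.** *Fix $\beta\ge0$. As $N\to\infty$, the differences*
$$V_s(x)-v_s(d),\qquad \theta^F_s(x)-u_s(d),\qquad \theta^A_s(x)-u_s(d-1)$$
*tend to zero, uniformly over all $s\ge0$ and all states with $|d|+i+j\le N^{1/4}$.*

## 4 Timing Game Analysis

### 4.1 When Ballots Are Cast

**Theorem 4.1.** *Let $N,T\to\infty$ in either regime of Section 2.2, with play starting at $x_0$. For parts 1 and 2, assume also that $G\in C^\infty(\mathbb R)$ and that $T\le N^k$ for a fixed integer $k$.*

1. ***Last minute.*** *If $H\to0$, then*
$$\lim_{S\to\infty}\limsup_{N\to\infty}\Pr(\text{some ballot is cast before the last }S\text{ turns})=0.$$
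2. ***Throughout.*** *If $H\to H_0\in(0,\infty)$, then for all $0\le t_1<t_2\le1$,*
$$\liminf_{N\to\infty}\Pr(\text{an informed ballot is cast between turns }t_1T\text{ and }t_2T)>0.$$
3. ***First minute.*** *If $H\to\infty$, then uniformly in $t\ge1$,*
$$\Pr(\text{after turn }t\text{, an informed ballot is cast or the leader changes})\le\frac{3}{c^2}\cdot\frac{T}{Ht}+o(1).$$
*In particular, this probability vanishes at $t=\varepsilon T$ for every fixed $\varepsilon>0$.*

In part 1, the length of the active period does not grow with the window, so a longer window only postpones the decision. In part 3, the election is decided within $O(T/H)$ turns, in probability. For a steady herd, this is a bounded number of turns.

### 4.2 Who Wins

**Theorem 4.2.** *Let $\beta=0$, and let $N,T\to\infty$ at any relative speed. The majority's winning probability tends to the solution $\alpha$ of (3). With a fixed head start $d$, it tends to $[\alpha+cd]$. Writing $z=(\ln\rho)/c$, we have*
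$$\left|\,1-\alpha-\frac1z\ln\frac{z}{1-e^{-z}}\,\right|\le c. \tag{5}$$
*Without a head start, expected turnout is at most $3\alpha(1-\alpha)/c^2+o(1)$.*

The limit depends on neither $\lambda$ nor the shape of $G$. The theorem has three consequences:

- For fixed $p$ and $c\to0$, the minority wins with probability $c\log_\rho(1/c)+O(c)$. Expected turnout is $O(c^{-1}\log(1/c))$.
- A margin $\delta\gg c$ suffices for the majority to win with probability tending to one.
- If the minority starts with at least $1/c$ ballots in the box, it wins with probability tending to one, however large $p<1$ is.

**Theorem 4.3.** *Fix $\beta>0$, put $b=\beta/\lambda$, and let $N,T\to\infty$ at any relative speed. The majority's winning probability tends to $\omega=v_\infty(0)$, which depends only on $p$, $b$ and $G$.*

1. *If $b\le\delta$, then $1-\omega\le\bar c\,(1+q/b)$.*
2. *If $b>\delta$, then as $\bar c\to0$ with $p$ and $b$ fixed,*
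$$\frac{\omega}{1-\omega}\longrightarrow\frac{(2p+b)(q+b)(b+\delta)}{(2q+b)(p+b)(b-\delta)}.$$

When $\bar c=O(c)$, a steady herd below the threshold thus helps the majority. It reduces the probability of defeat from order $c\log(1/c)$ to $O(c)$. Above the threshold, that probability does not vanish as voting becomes cheap.

## 5 Conclusion

In our model, a public tally can overcome the toss-up of simultaneous costly voting. It also makes participation sensitive to followers: a vanishing share of them moves strategic voting from the deadline to the opening.

Several cases remain open. We do not treat equal camps, deterministic or persistent costs, camp-specific cost distributions, or tallies that hide which ballots are uninformed. Our regimes omit $\beta\to0$ with $H$ of order $N$ or larger. We also do not know whether the additional hypotheses in parts 1 and 2 of Theorem 4.1 can be removed.

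## References

- [AMM16] S. Alaei, A. Malekian, M. Mostagir. A dynamic model of crowdfunding. *ACM EC*, 2016.
- [AS00] N. Al-Najjar, R. Smorodinsky. Pivotal players and the characterization of influence. *J. Economic Theory* 92, 2000.
- [BBM15] K. Bognar, T. Börgers, M. Meyer-ter-Vehn. An optimal voting procedure when voting is costly. *J. Economic Theory* 159, 2015.
- [BGV26] B. N. Bhatt, J. Gehrlein, K. Valkanova. Optimal dynamic majority-quorum rules: theory and evidence. arXiv:2610.14391, 2026.
- [BMP07] M. Battaglini, R. Morton, T. Palfrey. Efficiency, equity, and timing of voting mechanisms. *American Political Science Review* 101, 2007.
- [CT80] M. Crandall, L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proc. AMS* 78, 1980.
- [DP14] E. Dekel, M. Piccione. The strategic dis/advantage of voting early. *AEJ: Microeconomics* 6, 2014.
- [EF22] M. Ellman, M. Fabi. A theory of crowdfunding dynamics. BSE Working Paper 1349, 2022.
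- [GG07] J. Goeree, J. Großer. Welfare reducing polls. *Economic Theory* 31, 2007.
- [GMT17] H. Gersbach, A. Mamageishvili, O. Tejada. Assessment voting in large electorates. arXiv:1712.05470, 2017.
- [HM11] M. Hisakado, S. Mori. Digital herders and phase transition in a voting model. *J. Physics A* 44, 2011.
- [KK20] Y. Kamada, M. Kandori. Revision games. *Econometrica* 88, 2020.
- [LP09] L. Levine, Y. Peres. Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. *Potential Analysis* 30, 2009.
- [MT23] A. Mamageishvili, O. Tejada. Large elections and interim turnout. *Games and Economic Behavior* 137, 2023.
- [TY10] C. Taylor, H. Yildirim. A unified analysis of rational voting with private values and group-specific costs. *Games and Economic Behavior* 70, 2010.
- [YAB24] A. Yaish, S. Abramova, R. Böhme. Strategic vote timing in online elections with public tallies. arXiv:2402.09776, 2024.

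## Appendix A: Proofs

### Proof of Proposition 3.1

**Part 1.** The value $(\Phi w)(d)$ is nondecreasing in $w(d\pm1)$, and its slope in $w(d)$ is at least $1-\lambda\Lambda-\beta\ge0$. So $\Phi$ preserves order. It commutes with adding constants, and is therefore nonexpansive.

Taking differences shows that $\Phi$ acts on the increments $u$ by the following simultaneous transfers:

- Each site $d$ sends $\lambda p\varphi(u(d))$ to $d-1$ and $\lambda q\varphi(u(d))$ to $d+1$.
- Each site outside $\{-1,0\}$ sends $\beta u(d)$ one step toward that pair.
- Each site $d\in\{-1,0\}$ sends $\beta u(d)/2$ to the other.

By (1) and $\varphi(c)=0$, we have $\lambda\varphi(y)\le(1-\beta)(y-c)_+$. Hence, for $y\ge0$,
$$(1-\beta)y-\lambda\varphi(y)\ge(1-\beta)\min\{y,c\}. \tag{6}$$
Increments therefore stay nonnegative, and profiles map to profiles.

For $a\le c$, both $\varphi$ terms vanish on $w_a^\pm$. The herd term is nonpositive on $w_a^+$ and nonnegative on $w_a^-$. Since $w_a^-\le v_0\le w_a^+$, part 1 follows.

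In particular, all $u_s$ are supported in one bounded interval that depends only on $c$. Put
$$m_s=\sum_d\varphi(u_s(d)),\qquad \mu_s=\sum_d d\,u_s(d).$$
The first transfer lowers $\mu_s$ by $\lambda\delta m_s$. The other two together change it by at most $\beta$. Thus, for $S\le T$,
$$\lambda\delta\sum_{S\le s<T}m_s\le\mu_S-\mu_T+\beta T. \tag{7}$$

**Part 2.** Let $\beta=0$. By (7), $\sum_sm_s<\infty$, so the total mass transferred is finite. Hence $u_s$ converges to some $u_\infty$ with $\varphi(u_\infty)=0$, that is, with $u_\infty\le c$.

Let $I_s=\{d:u_s(d)\ge c\}$, so that $I_0=\{-1,0\}$. By (6), these sets increase. Only sites in $I_s$ send mass. By induction, $I_s$ is an interval, and $u_s$ vanishes outside this interval and its two neighbors. The limit $u_\infty$ therefore equals $c$ on an interval containing $-1$ and $0$, is at most $c$ at the two adjacent sites, and vanishes elsewhere. This says that $v_\infty(d)=[\alpha+cd]$, with $\alpha=v_\infty(0)\in(0,1)$.

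Since $p\rho^{-1}+q\rho=1$, the transfers conserve $\sum_d\rho^du_s(d)$. Its initial value is $(1+\rho^{-1})/2=1/(2p)$. Also, $u_\infty(d)$ is the length of $\{y\in[0,1]:\lfloor(y-\alpha)/c\rfloor=d\}$. This gives (3). The integral is strictly decreasing in $\alpha$, because $(0,1)$ always contains a jump of the integrand. So the solution is unique.

**Part 3.** By part 1, $\Phi^sw_a^+$ decreases and $\Phi^sw_a^-$ increases, and both stay between $w_a^-$ and $w_a^+$. They converge uniformly to fixed profiles, and they enclose $v_s$. It remains to prove uniqueness.

With $b=\beta/\lambda$, the increments of a fixed profile satisfy
$$\begin{aligned}
p\varphi(u(d))+bu(d)&=q\varphi(u(d-1)) &&(d\ge1),\\
q\varphi(u(-1))+\tfrac b2u(-1)&=p\varphi(u(0))+\tfrac b2u(0),\\
q\varphi(u(d-1))+bu(d-1)&=p\varphi(u(d)) &&(d\le-1).
\end{aligned} \tag{8}$$
Each left side is strictly increasing in its argument. Working outward from site $0$, every increment is thus a nondecreasing function of $u(0)$. Any two solutions are therefore ordered coordinatewise. Both sum to one, so they coincide. ∎

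### Proof of Lemma 3.2

**The deviation of never voting.** Fix any time and state, a camp, and a number $L\ge2$. Let $R$ be the current number of the camp's members who have not voted. Let $E$ be the event that $R$ is ever below $L$. We claim that the camp's quantity $K$ satisfies
$$K\le\frac{\sqrt{2N}}{L}+\Pr(E), \tag{9}$$
where the probability refers to equilibrium play.

Let $\widetilde\Pr$ describe play when one of these members never votes. This deviation is not profitable, so $K\le\Pr(\text{win})-\widetilde\Pr(\text{win})$.

If the camp casts a ballot in a given turn and state with equilibrium probability $\pi$, then under the deviation it does so with probability $\tilde\pi=\pi(1-1/R)$. The difference moves to the outcome "no ballot", whose equilibrium probability is $\pi_0\ge1/2\ge\pi$. If $\pi>0$ and $R\ge L$, the relative entropy of the deviating transition with respect to the equilibrium transition is at most their $\chi^2$ divergence:
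$$\frac{\pi^2}{R^2}\Big(\frac1\pi+\frac1{\pi_0}\Big)\le\frac{2\pi}{R^2}\le\frac{4\tilde\pi}{L^2}.$$

Stop both processes when $R<L$. The camp casts at most $N$ ballots, so the chain rule bounds the relative entropy of the stopped paths by $4N/L^2$. By Pinsker's inequality, their total variation distance is at most $\sqrt{2N}/L$. The event "the camp wins and $E$ does not occur" is determined by the stopped path and the final coin. This proves (9).

**Settled states.** Call a state *settled* if $|d|$ exceeds the number of trailing-side supporters who have not voted. All its successors are settled, with the same leader. The winner is then fixed whatever anyone does, so no informed voter votes and both quantities $K$ are zero.

**Steady regime.** Every uninformed ballot raises $|d|$ by one, and informed ballots lower it by at most $N$ in total. The state is therefore settled after $2N+1$ further uninformed ballots. Let $t^*=\lceil3N/\beta\rceil$. By Chebyshev's inequality, with probability $1-O(1/N)$ the game is settled or over within $t^*$ turns.

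A given voter is not called in those turns with probability at least $(1-\lambda/N)^{t^*}\ge a$, for a constant $a>0$. These events are pairwise negatively correlated, since $1-2\lambda/N\le(1-\lambda/N)^2$. At a light state, each camp has at least $qN/2$ members who have not voted. By Chebyshev's inequality, at least $aqN/4$ of them are not called, with probability $1-O(1/N)$. Now apply (9) with $L=aqN/4$.

**Sparse regime.** Let $Z$ be the number of future uninformed ballots. Since $H=o(N)$, Chebyshev's inequality gives $\Pr(Z>n)=O(1/N)$. We proceed in four steps, each valid at all times.

*Step 1: $K^F=O(N^{-1/2})$ whenever $|\xi|\le3n$.* We may assume that the state is not settled. A state with $i>qN-\xi$ has $d>qN-j$, and is settled. On the event $Z\le n$, we always have $\xi\ge-4n$, so $i$ never exceeds $qN+4n+1$. At least $\delta N/2$ supporters of $F$ then remain. Apply (9) with $L=\delta N/2$.

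Each ballot costs at least $c$. From these states, the expected number of future informed $F$ ballots is thus at most $NK^F/c=O(\sqrt N)$.

*Step 2: no $F$ supporter votes when $|\xi|\le3n$ and $d\le-n$.* The herd supports $A$ while the lead is negative. From $x+F$, reaching a tie therefore takes at least $n-1$ more informed $F$ ballots. By Step 1 and Markov's inequality, $V_s(x+F)=O(N^{-1/2})$. Hence $\theta^F_s(x)\le V_s(x+F)+K_s^F(x)<c$.

*Step 3: no $A$ supporter votes when $|\xi|\le2n$ and $d\le-n$.* If $Z\le n$, play stays among the states of Step 2 whatever the $A$ supporters do, and $A$ wins. Never voting thus yields $1-O(1/N)$, while voting yields at most $1-c$.

*Step 4: $K^A=O(N^{-1/2})$ at light states.* By Step 1, with probability $1-O(N^{-1/2})$ we have $Z\le n$ and at most $n$ further informed $F$ ballots. On this event, $|\xi|\le2n$ and $i\le M+n$ throughout. By Step 3, an informed $A$ ballot then requires $d>-n$, and so
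$$j=\xi+i-d<4n+M.$$
Hence $j$ never exceeds $4n+M\le qN/2$. Apply (9) with $L=qN/2$. ∎

### Proof of Lemma 3.3

By induction, it suffices to treat one step from $s$ to $s+1$. If $i+j=M$, or if $|\xi|=n$ in the sparse regime, then $\Pi_{s+1}(x)\ge1$ and the claim is trivial. Let $x$ be any other light state. All its successors are light.

**A monotone operator.** For $0\le K<c$, put $\varphi_K(y)=yG(y+K)$. This function is nondecreasing. It is $\Lambda$-Lipschitz because it equals $\varphi(y+K)-KG(y+K)$, and it satisfies
$$\varphi(y)\le\varphi_K(y)\le\varphi(y+K).$$
Hold the numbers $K^F=K^F_s(x)$ and $K^A=K^A_s(x)$ fixed, and define
$$\begin{aligned}\Psi f(x)={}&f(x)+\lambda\Big(p-\frac iN\Big)\varphi_{K^F}\big(f(x+F)-f(x)\big)\\&-\lambda\Big(q-\frac jN\Big)\varphi_{K^A}\big(f(x)-f(x+A)\big)+\beta\big(\mathbb Ef(x^\sharp)-f(x)\big).\end{aligned}$$
By Proposition 2.1, $V_{s+1}(x)=\Psi V_s(x)$. By (1), $\Psi f(x)$ is nondecreasing in $f$.

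**Comparison.** Take $f(x)=w_s(d)+\varepsilon+\Pi_s(x)$, and let $u$ denote the increments of $w_s$. An informed ballot raises $\Pi_s$ by $1/M$. The two arguments in $\Psi f(x)$ are thus $u(d)+1/M$ and $u(d-1)-1/M$. By the choice of $\eta$, both
$$\Big(1-\frac{i}{pN}\Big)\varphi_{K^F}\big(u(d)\pm1/M\big)\qquad\text{and}\qquad\varphi(u(d))$$
lie between $(1-\eta)\varphi(u(d)-\eta)$ and $\varphi(u(d)+\eta)$. The same holds for side $A$ at $d-1$. The informed terms of $\Psi f(x)$ and $\Phi w_s(d)$ therefore differ by at most $\lambda\operatorname{err}(w_s)$ in total.

An uninformed ballot changes $\xi$ by one, so the definition of $Q$ gives
$$(1-\beta)Q_s(x)+\beta\,\mathbb EQ_s(x^\sharp)\le Q_{s+1}(x). \tag{10}$$
Combining these facts,
$$V_{s+1}(x)\le\Psi f(x)\le\Phi w_s(d)+\varepsilon+\operatorname{err}(w_s)+\Pi_{s+1}(x),$$
which proves the step. For the mirror statement, use $f=w_s-\varepsilon-\Pi_s$. ∎

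### Proof of Lemma 3.4

Along equilibrium play, the conditional probability that $F$ wins is a martingale in $[0,1]$ that starts at $V$. The expected sum of its conditional variances is at most $V(1-V)$.

Consider a turn at a light state, in which an informed ballot has probability $\pi$. By (2), a side votes only if its ballot changes the continuation probability by at least $c-\eta$, relative to no ballot. A random variable with values $y_l$ and probabilities $\pi_l$ has variance $\sum_{l<l'}\pi_l\pi_{l'}(y_l-y_{l'})^2$. The outcome "no ballot" has probability at least $1/2$, so the conditional variance is at least
$$\tfrac12\pi(c-\eta)^2\ge\tfrac13\pi c^2 .$$
Summing over turns proves the lemma. ∎

### Proof of Theorem 3.5

The function $V_s$ does not depend on $T\ge s$. For fixed $\beta\ge0$, the preceding lemmas hold for all $T$. On the states in the theorem and their successors, $\Pi_s=o(1)$ uniformly in $s$. By (2) and Lemma 3.2, it suffices to show that for each $\varepsilon\in(0,1)$ and all large $N$,
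$$|V_s(x)-v_s(d)|\le5\varepsilon+\Pi_s(x) \tag{11}$$
for all $s$ and all light states.

For any fixed $S$, Lemma 3.3 with $w_s=v_s$ gives
$$|V_s-v_s|\le3\Lambda\eta S+\Pi_s\le\varepsilon+\Pi_s\qquad(s\le S).$$

**No herd.** Choose $S$ such that $\|v_s-v_\infty\|\le\varepsilon$ for $s\ge S$. Let
$$w(d)=\big[(1-\varepsilon)(\alpha+cd)\big].$$
This profile is within $\varepsilon$ of $v_\infty$, and its increments are at most $(1-\varepsilon)c$. So $\Phi w=w$, and $\operatorname{err}(w)=0$ once $\eta\le\varepsilon c$. We have $|V_S-w|\le3\varepsilon+\Pi_S$. Lemma 3.3 extends this bound to every $s\ge S$, and (11) follows.

**Steady herd.** Choose $S$ such that both profiles $\Phi^Sw^\pm_{c/2}$ are within $\varepsilon$ of $v_\infty$. For $s\ge S$, start from (4) at time $s-S$ and apply Lemma 3.3 for $S$ steps. This gives
$$\Phi^Sw^-_{c/2}-\varepsilon-\Pi_s\le V_s\le\Phi^Sw^+_{c/2}+\varepsilon+\Pi_s.$$
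The profiles $\Phi^Sw^\pm_{c/2}$ also enclose $v_s$, so (11) follows. ∎

### Proof of Theorem 4.1

**A finer estimate for parts 1 and 2.** Here $H$ is bounded, so we are in the sparse regime. The profiles $v_s$ depend on $N$ through $\beta$. By (7), $\sum_{s<T}m_s=O(1)$.

Put $h=N^{-1/8}$, $\ell=8(k+1)$ and $\zeta=h^\ell=N^{-k-1}$. Fix $y$, and let $P$ be the Taylor polynomial of $\varphi$ at $y$ of degree $\ell-1$. The function $\varphi$ is nonnegative and nondecreasing, and its $\ell$th derivative is bounded. Hence $|P|\le\varphi(y)+O(\zeta)$ on $[y-h,y]$. After rescaling this interval, equivalence of norms on polynomials of degree below $\ell$ gives
$$h\varphi'(y)=hP'(y)=O(\varphi(y)+\zeta).$$
Thus,
$$\ln(\varphi+\zeta)\ \text{ is }O(N^{1/8})\text{-Lipschitz on }\mathbb R. \tag{12}$$

Since $\eta=O(N^{-1/2})$, it follows that $\operatorname{err}(v_s)=O(N^{-3/8})(m_s+\zeta)$. As $T\zeta\le1/N$, these errors sum to $O(N^{-3/8})$. At $x_0$, $x_0+F$ and $x_0+A$, we have $\Pi_s\le1/M+H/n$. Lemmas 3.2 and 3.3 now give, uniformly in $s<T$,
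$$\theta^F_s(x_0)=u_s(0)+O(N^{-3/8}),\qquad\theta^A_s(x_0)=u_s(-1)+O(N^{-3/8}).$$
By (12), the value of $\varphi+\zeta$ at each cutoff is within a factor of two of its value at the corresponding increment, for large $N$.

Let $\pi_s$ be the probability of an informed ballot at $x_0$ when $s$ turns follow, and put
$$a_s=\varphi(u_s(0))+\varphi(u_s(-1))\le m_s.$$
For $y\le2$, we have $\varphi(y)/2\le G(y)\le\varphi(y)/c$. Therefore,
$$\frac{\lambda q}{4}a_s-\zeta\le\pi_s\le\frac{2a_s+\zeta}{c}. \tag{13}$$

**Part 1.** The first ballot is cast from $x_0$. The probability that it precedes the last $S$ turns is thus at most $H+\sum_{S\le s<T}\pi_s$.

Let a superscript $0$ refer to the recursion with $\beta=0$. The herd term of $\Phi$ is at most $\beta$ in absolute value, so nonexpansiveness gives $\|v_s-v_s^0\|\le H$ for $s\le T$. The increments have a common bounded support, so $\mu_s=\mu_s^0+O(H)$. Also, $\mu_s^0$ decreases to a finite limit $\mu^0_\infty$. By (7) and (13), the probability is at most
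$$\frac{2(\mu_S^0-\mu_\infty^0)}{c\lambda\delta}+O(H)+O(1/N).$$
Let $N\to\infty$ and then $S\to\infty$.

**Part 2.** We have $\beta+\pi_s\le1/2$ and $\sum_{s<T}(\beta+\pi_s)=O(1)$. The probability that no ballot precedes any given turn is therefore bounded below by a positive constant. The events that the first ballot is informed and is cast in a given turn are disjoint. By (13), it suffices to bound $\sum_{s\in I}a_s$ away from zero, for every interval $I\subseteq\{1,\dots,T-1\}$ of length at least $\varepsilon T$, with $\varepsilon>0$ fixed.

We use the transfers from the proof of Proposition 3.1. By (6), for $d\in\{-1,0\}$,
$$u_{s+1}(d)\ge(1-\beta)\min\{u_s(d),c\}+\tfrac\beta2\big(u_s(-1)+u_s(0)\big).$$
Both sites therefore always hold at least $c$, and $Y_s=u_s(-1)+u_s(0)\ge2c$.

Next, $u_1(-2)=\lambda p\varphi(1/2)>0$, and (6) gives $u_{s+1}(-2)\ge(1-\beta)\min\{u_s(-2),c\}$. Since $(1-\beta)^T\ge e^{-2H}$, there is a constant $\kappa>0$ such that $u_s(-2)\ge\kappa$ for $1\le s\le T$. Consequently,
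$$Y_{s+1}-Y_s\ge\beta\kappa-\lambda a_s\qquad(1\le s<T).$$

Because $\sum_{s<T}a_s=O(1)$, some $s'$ in the upper half of $I$ has $a_{s'}=O(1/T)$. As $\varphi$ is nondecreasing and positive above $c$, this implies $Y_{s'}\le2c+o(1)$. Summing the last display from $\min I$ to $s'-1$ gives
$$\lambda\sum_{s\in I}a_s\ge\tfrac12\kappa\varepsilon H-o(1).$$
This is bounded away from zero, since $H\to H_0>0$.

**Part 3.** Let $x_t$ be the state after turn $t$. Let $\sigma$ be the first $t$ with $\Pi_{T-t}(x_t)>c/4$, or $\infty$ if there is none. States before $\sigma$ are light. By Lemma 3.4, the expected number of informed ballots up to $\sigma$ is at most $1/c^2$, so it exceeds $cM/8$ with probability $o(1)$.

By (10), $Q_{T-t}(x_t)$ is a nonnegative supermartingale. Its initial value is zero in the steady regime and at most $H/n=o(1)$ in the sparse regime. So it ever exceeds $c/8$ with probability $o(1)$. Together, these bounds give $\Pr(\sigma<\infty)=o(1)$.

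Put $D=\lceil2/c\rceil+1$. If $|d|\ge D$, the profiles $w^\pm_{c/2}$ agree and are constant on $\{d-1,d,d+1\}$. Suppose that $t<\min\{\sigma,T\}$ and that $x_t$ has such a lead. Since $\Pi_s$ is nondecreasing in $s$, (2) and (4) bound both cutoffs in turn $t+1$ by $c/2+\eta<c$. No informed voter votes in that turn, and an uninformed ballot only increases $|d|$. On the event $\sigma=\infty$, reaching $|d|=D$ therefore ends informed voting and fixes the leader.

Let $\tau$ be the minimum of $\sigma$, $T$, and the first time at which $|d|=D$. Each uninformed ballot raises $|d|$ by one, and each informed ballot lowers it by at most one. By Wald's identity,
$$D\ge\mathbb E|d_\tau|\ge\beta\,\mathbb E\tau-1/c^2.$$
Since $c<1/2$, we have $D\le2/c^2$, and so $\mathbb E\tau\le3/(c^2\beta)$. The probability in the theorem is at most $\Pr(\tau>t)+\Pr(\sigma<\infty)$. Markov's inequality and $\beta=H/T$ complete the proof. ∎

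### Proof of Theorem 4.2

The limits follow from Theorem 3.5 and Proposition 3.1. For (5), put
$$J=\int_0^1\rho^{(y-\alpha)/c}\,dy=e^{z(1-\alpha)}\,\frac{1-e^{-z}}{z}.$$
By (3), $J/\rho\le1/(2p)\le J$. Since $\rho^{-1}\le1/(2p)\le1$, we get $|\ln J|\le\ln\rho=cz$. Dividing by $z$ gives (5).

By Lemma 3.4, ballots cast from light states number at most $3\alpha(1-\alpha)/c^2+o(1)$ in expectation. The same lemma shows that, from any time and state, another $\lceil2/c^2\rceil$ such ballots occur with probability at most $1/2$. Here $\xi=0$ throughout, so leaving the light states takes more than $M$ such ballots. This has probability at most $2^{-\lfloor M/\lceil2/c^2\rceil\rfloor}=o(1/N)$. Turnout never exceeds $N$, so the other ballots contribute $o(1)$. ∎

### Proof of Theorem 4.3

Convergence follows from Theorem 3.5 and Proposition 3.1. The increments $u$ of $v_\infty$ solve (8), which involves only $p$, $b$ and $G$. Note that $1-\omega=\sum_{d\ge0}u(d)$. Also, $\varphi(y)\le y$ for $y\ge0$, with equality for $y\ge\bar c$.

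**Part 1.** Here $q+b\le p$. Suppose that $u(d)\ge\bar c$ for some $d\le-1$. The third line of (8) gives $(q+b)u(d-1)\ge pu(d)$, so $u(d-1)\ge u(d)$. Repeating this contradicts summability. Hence $u(-1)<\bar c$.

The second line of (8) and $p>q$ give $u(0)\le u(-1)$. Summing the first line over $d\ge1$ gives
$$\delta\sum_{d\ge1}\varphi(u(d))+b\sum_{d\ge1}u(d)=q\varphi(u(0)).$$
Therefore $1-\omega\le u(0)(1+q/b)\le\bar c\,(1+q/b)$.

**Part 2.** Here $q+b>p$. By (8),
$$\varphi(u(d))\le\frac{q}{p+b}\varphi(u(d-1))\quad(d\ge1),\qquad \varphi(u(d-1))\le\frac{p}{q+b}\varphi(u(d))\quad(d\le-1).$$
Moreover, at each site outside $\{-1,0\}$, the value of $bu$ is at most the value of $\varphi(u)$ at the adjacent inner site. So $u$ decays geometrically in both directions, uniformly in $G$.

As $\bar c\to0$, $\varphi$ converges uniformly to the identity on $[0,1]$. Every limit point of $u$ thus has total mass one and solves (8) with $\varphi(y)=y$. For such a solution,
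$$\sum_{d\ge0}u(d)=\frac{p+b}{b+\delta}\,u(0),\qquad\sum_{d\le-1}u(d)=\frac{q+b}{b-\delta}\,u(-1),\qquad\frac{u(-1)}{u(0)}=\frac{2p+b}{2q+b}.$$
Dividing the second sum by the first gives the stated odds. ∎
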